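# ON THE LIMIT OF THE (CROSS-GRID $P_1$)–$Q_0$ APPROXIMATION OF BINGHAM FLOW IN A DRIVEN CAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the penalized (cross-grid $P_1$)–$Q_0$ method of De los Reyes and González for stationary Bingham flow in the square driven cavity. We use uniform $N\times N$ meshes of size $h$, with $N$ of fixed parity, and a penalty parameter $\varsigma=O(h^2/|\log h|)$ such that $\varsigma/h^4$ has a limit in $[0,\infty]$. The discrete velocities then converge in $L^2$. If $\varsigma/h^4$ stays bounded, the limit solves a system in which the fluid is coupled to a nonlinear Darcy flow with point sources at the ends of the lid. The limit is the correct flow if and only if the yield stress vanishes, an alternating sum of the nodal lid velocities vanishes, or $\varsigma/h^4\to\infty$. In particular, for the watertight lid and bounded $\varsigma/h^4$, it is wrong for every positive yield stress, with or without regularization. The same results hold for the bilinear–constant element. For the cross-grid element and small yield stress, a wrong limit also depends on the parity of $N$.

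*Mathematics Subject Classification.* 65N30, 65N12, 76A05, 76M10, 35B27.

*Key words and phrases.* Bingham fluids, driven cavity, checkerboard mode, hourglass mode, penalty method.

## 1. Introduction

A Bingham fluid deforms only where its stress exceeds a yield value. Its stationary flows solve a variational inequality, for which we refer to [5, 7]. The lid-driven cavity is a standard test for numerical methods in this field; see, e.g., [14].

De los Reyes and González [3] compute this flow with a Tikhonov regularization of the dual problem, a penalization of incompressibility and a semismooth Newton method. Their velocities are affine on the four triangles cut from each square by its diagonals, and their pressures are constant on each square. This pair is described in [3] as inf-sup stable. However, the flux out of a square depends only on the velocities at its vertices, so the pair has the same checkerboard pressure mode as the bilinear–constant element.

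For linear problems the checkerboard mode has been studied in detail. Sani, Gresho, Lee and Griffiths [13] showed that it imposes a solvability condition on the tangential boundary data, which in the cavity depends on the parity of the mesh. Leaky and ramped lids are traditional modifications of these data [9, 13]. Johnson and Pitkäranta [10] proved, by means of a weakened inf-sup condition, that the velocities nevertheless converge for smooth Stokes flows on rectangular meshes; see also [1].

The discontinuous lid velocity is a separate difficulty, since it has no extension in $H^1$. Error estimates for this situation are given in [2, 4] for the Stokes equations and stable elements. Lim and Sheen [11] treat the cavity with a nonconforming element after removing the checkerboard mode, and find an alternating flux defect $\pm h^3$ in the cells.

Here we ask which flow the method of [3] computes in the cavity as the mesh is refined. The answer depends on a number $c$, determined by the lid values near a corner, and on $\lambda=\lim 4\varsigma/h^4$. For the watertight lid of [3] one has $c=1$. If $c\ne0$ and $\lambda<\infty$, the corners excite a velocity oscillation of amplitude $h$, whose strain survives in the interior as $h\to0$. In a Newtonian fluid it does not affect the mean flow. In a Bingham fluid it changes the constitutive law.

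We identify the resulting limit problem (Theorem 5.2) and prove that its velocity then violates the Bingham equations for every positive yield stress (Theorem 6.2). This happens even on odd meshes, where the solvability condition of [13] is satisfied. For small yield stress the error is of the same order as the whole effect of plasticity, and the cross-grid element has different limits on odd and even meshes (Theorem 6.3). We know of no earlier identification of such a limit for either element.

Section 2 formulates the continuous and discrete problems. In Section 3 we isolate the oscillating part of the strain and prove a weak inf-sup condition. Section 4 contains estimates that are uniform up to the corners. We pass to the limit in Section 5 and compare the result with the Bingham flow in Section 6. One algebraic computation is deferred to the Appendix.

## 2. Problem statement

Let $\Omega=(0,1)^2$, with upper corners $A_1=(0,1)$ and $A_2=(1,1)$. Put $r_i=|x-A_i|$ and $r=\min(r_1,r_2)$. Euclidean and Frobenius norms are written $|\cdot|$, the norm of $L^2(\Omega)$ is $\|\cdot\|$, and unmarked integrals are over $\Omega$. The symmetric gradient is $\mathcal E$, and $V$ is the space of solenoidal fields in $H^1_0(\Omega)^2$. A symmetric tensor field $\sigma$ is *equilibrated* in an open set $O$ if $\int_O\sigma:\mathcal Ez=0$ for all solenoidal $z\in C_c^\infty(O)^2$. Constants $C$ do not depend on $h$.

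Let $\mu>0$ be the viscosity, $g\ge0$ the yield stress and $\tilde g=\sqrt2\,g$. For $\gamma\in(0,\infty]$ and symmetric $e$, set
$$\Psi_\gamma(e)=\max_{|q|\le\tilde g}\Big(q:e-\frac{|q|^2}{2\gamma}\Big).$$
This is the regularization of [3] when $\gamma<\infty$, and $\Psi_\infty(e)=\tilde g|e|$.

### 2.1. The cavity flow

The boundary velocity is $(1,0)$ on the lid $x_2=1$ and zero on the other sides. Write $x-A_1=r_1(\cos\vartheta,\sin\vartheta)$, with $-\pi/2<\vartheta<0$. Taylor's corner flow [15] is the Stokes flow with stream function
$$\psi_1=r_1\,\frac{\pi^2\sin\vartheta+2\pi\vartheta\sin\vartheta-4\vartheta\cos\vartheta}{\pi^2-4}.$$
It takes the prescribed values on the two sides meeting at $A_1$. Its pressure is homogeneous of degree $-1$, and its strain is
$$\frac{\kappa(\vartheta)}{r_1}J,\qquad J=\mathbf e_r\otimes\mathbf e_\vartheta+\mathbf e_\vartheta\otimes\mathbf e_r,\qquad \kappa(\vartheta)=\frac{2\pi\cos\vartheta+4\sin\vartheta}{\pi^2-4}.\tag{2.1}$$
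The function $\kappa$ changes sign at $\vartheta_0=-\arctan(\pi/2)$.

At $A_2$ we use $\psi_2(x)=\psi_1(1-x_1,x_2)$. Gluing the stream functions and the pressures with smooth cutoffs gives $\psi_*$ and $p_*$ with the following properties. They coincide with the corner solutions near $A_1$ and $A_2$, $\psi_*$ vanishes on $\partial\Omega$, and $y_*=(\partial_2\psi_*,-\partial_1\psi_*)$ has the prescribed boundary values. Moreover,
$$|\nabla^j\psi_*|\le C_jr^{1-j},\qquad|\nabla^jp_*|\le C_jr^{-1-j},$$
and $T_*=2\mu\mathcal Ey_*-p_*I$ has bounded divergence.

The cavity problem is to find $y\in y_*+V$ and $q$ such that
$$q\in\partial\Psi_\gamma(\mathcal Ey)\ \text{ a.e.},\qquad 2\mu\mathcal Ey+q\ \text{ is equilibrated in }\Omega.\tag{$\mathcal B$}$$
For $y=y_*+w$, this is the optimality system of the coercive, strictly convex problem
$$\min_{w\in V}\ \mu\|\mathcal Ew\|^2-\int\operatorname{Div}T_*\cdot w+\int\Psi_\gamma(\mathcal Ey_*+\mathcal Ew).$$
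It therefore determines a unique velocity $y_B$. For $g=0$ this is the Stokes flow $y_S$.

### 2.2. The discrete problem

Divide $\Omega$ into squares $Q$ of side $h=1/N$ and centre $x_Q$. We call them *cells*, and their vertices *nodes*. The velocity space consists either of the continuous cross-grid $P_1$ fields or of the continuous bilinear fields.

Fix real numbers $a_0,a_1,\dots$ with $a_j=1$ for all large $j$. Let $X_D^h$ be the set of discrete velocities that equal $(a_j,0)$ at the lid nodes with $r=jh$ and vanish at all other boundary nodes. Define
$$c=\sum_{j\ge1}(-1)^{j-1}(a_j-a_{j-1}),\qquad c_1=c,\qquad c_2=(-1)^Nc,\qquad\bar c=c_1+c_2.$$
The watertight lid $(0,1,1,\dots)$ of [3, Sec. 7.1] has $c=1$. The leaky lid $(1,1,\dots)$ and the ramp $(0,\frac12,1,\dots)$ have $c=0$.

Let $y^h$ be the unique solution of
$$\min_{v\in X_D^h}\ \mu\|\mathcal Ev\|^2+\int\Psi_{\gamma_h}(\mathcal Ev)+\frac1{2\varsigma}\sum_Q\Big(\int_Q\operatorname{div}v\Big)^2.\tag{$\mathcal P^h$}$$
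For the cross-grid element and finite $\gamma_h$, the optimality system of $(\mathcal P^h)$ is [3, (6.1)]. Throughout, $N\to\infty$ with fixed parity, and $\varsigma=\varsigma_h>0$ and $\gamma_h$ satisfy
$$\gamma_h\to\gamma\in(0,\infty],\qquad\varsigma|\log h|\le Ch^2,\qquad\lambda_h:=\frac{4\varsigma}{h^4}\to\lambda\in[0,\infty].\tag{2.2}$$
We put $\epsilon=\varsigma/h^2$.

## 3. The hourglass variable

### 3.1. Discrete calculus

For a nodal function $v$, define the cellwise constant functions $\bar v$, $Dv=(D_1v,D_2v)$ and $Hv$ by
$$v\big(x_Q+\tfrac h2(s_1,s_2)\big)=\bar v+\tfrac h2(s_1D_1v+s_2D_2v+s_1s_2Hv),\qquad s_1,s_2=\pm1.\tag{3.1}$$
For either element, $Dv$ is the cell mean of the gradient. The coefficient $Hv$ is the usual hourglass amplitude [6].

Let $\omega=\pm1$ be the checkerboard function on cells, with $\omega=1$ on the cell at $A_1$. To the node in (3.1) we assign the sign $\omega=s_1s_2\omega_Q$, which does not depend on the choice of $Q$. For nodal vector fields, set
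$$e(v)=\operatorname{sym}Dv,\qquad d(v)=\operatorname{tr}Dv,\qquad\xi(v)=\omega\,(Hv_2,Hv_1),\qquad U(v)=(e(v),\xi(v)).$$
Let $X_0$ be the space of nodal vector fields vanishing on $\partial\Omega$, and let $\tilde v$ denote the bilinear interpolant of $v$.

**Lemma 3.1.** (a) *For a nodal field $\zeta$, the field $G\zeta=\frac h2\omega(\zeta_2,\zeta_1)$ satisfies*
$$\xi(G\zeta)=\bar\zeta,\qquad d(G\zeta)=\tfrac h2\omega\,d(\zeta),\qquad|e(G\zeta)|\le h|D\zeta|.$$

(b) *For $z\in X_0$ and every scalar nodal function $\eta$,*
$$\frac2h\int\omega\,\bar\eta\,d(z)=-\int\xi(z)\cdot D\eta.\tag{3.2}$$

(c) *If $\eta$ is a fixed smooth function and $m_v=|\bar v|+|Dv|+|Hv|$, then*
$$U(\eta v)=\bar\eta\,U(v)+\big(\operatorname{sym}(\bar v\otimes D\eta),0\big)+O(h)m_v,$$
$$d(\eta v)=\bar\eta\,d(v)+\overline{v\cdot\nabla\eta}+\tfrac h2\omega\,\xi(v)\cdot D\eta+O(h^2)m_v.$$

*Proof.* Multiplying (3.1) by $s_1s_2\omega_Q$ gives
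$$D_1(\omega\eta)=\omega D_2\eta,\qquad D_2(\omega\eta)=\omega D_1\eta,\qquad H(\omega\eta)=\tfrac2h\omega\bar\eta,$$
which proves (a).

For (b), extend $z$ by zero to the infinite lattice. The operators $H$ and $D_j$ are commuting convolutions, with even and odd kernels respectively. Hence $\int H(\omega\eta)D_jz_j=-\int D_j(\omega\eta)Hz_j$. Summation over $j$ gives (3.2).

For (c), multiply two expansions (3.1). With $\{j,k\}=\{1,2\}$,
$$\begin{aligned}
D_j(\eta v)&=\bar\eta D_jv+\bar vD_j\eta+\tfrac h2(D_k\eta\,Hv+H\eta\,D_kv),\\
H(\eta v)&=\bar\eta Hv+\bar vH\eta+\tfrac h2(D_1\eta\,D_2v+D_2\eta\,D_1v),\\
\overline{\eta v}&=\bar\eta\bar v+O(h^2)m_v.
\end{aligned}$$
Apply the last identity to the components of $\nabla\eta$, and use $H\eta=O(h)$ and $D\eta=\overline{\nabla\eta}+O(h^2)$. ∎

### 3.2. The energy of a cell

For a cross-grid field, write $v(x_Q)=\bar v+\frac h2\omega b$. Its strain equals $e\pm\omega L_1(\xi,b)$ on the right and left triangles and $e\pm\omega L_2(\xi,b)$ on the upper and lower ones, where $(e,\xi)=U(v)$ and
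$$L_1(\xi,b)=\begin{pmatrix}-b_1&\frac{\xi_2-b_2}2\\ \frac{\xi_2-b_2}2&\xi_1\end{pmatrix},\qquad L_2(\xi,b)=\begin{pmatrix}\xi_2&\frac{\xi_1-b_1}2\\ \frac{\xi_1-b_1}2&-b_2\end{pmatrix}.$$
We have $\frac12(|L_1|^2+|L_2|^2)=\frac23|\xi|^2+\frac34|b-\xi/3|^2$. Since $b$ does not enter the penalty, it can be eliminated cell by cell. Writing $L_k(\xi)=L_k(\xi,\xi/3)$, we define $\nu=2\mu/3$ and
$$R_\gamma(e,\xi)=\min_b\Big\{\frac{3\mu}4\Big|b-\frac\xi3\Big|^2+\frac14\sum_{k,\pm}\Psi_\gamma\big(e\pm L_k(\xi,b)\big)\Big\},\qquad K(e,\xi)=\frac14\sum_{k,\pm}|e\pm L_k(\xi)|.$$
The minimizing $b$ satisfies $|b-\xi/3|\le Cg$.

For a bilinear field, the strain at $x_Q+h\hat x$, with $\hat x\in\hat Q=(-\frac12,\frac12)^2$, is $e+\omega L(\hat x,\xi)$, where
$$L(\hat x,\xi)=\begin{pmatrix}2\xi_2\hat x_2&\xi_2\hat x_1+\xi_1\hat x_2\\ \xi_2\hat x_1+\xi_1\hat x_2&2\xi_1\hat x_1\end{pmatrix},\qquad\int_{\hat Q}|L|^2=\tfrac12|\xi|^2.$$
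In this case we define $\nu=\mu/2$, $R_\gamma=\int_{\hat Q}\Psi_\gamma(e+L)$ and $K=\int_{\hat Q}|e+L|$. Korn's inequality also gives
$$\|\nabla\tilde z\|\le C\|U(z)\|,\qquad z\in X_0.\tag{3.3}$$

For both elements put $W^0(e,\xi)=\mu|e|^2+\nu|\xi|^2$ and $W_\gamma=W^0+R_\gamma$. The nodal values of $y^h$ minimize
$$\int W_{\gamma_h}(U(v))+\frac1{2\epsilon}\|d(v)\|^2.\tag{3.4}$$

**Lemma 3.2.** *The function $R_\gamma$ is convex, even in $\xi$ and Lipschitz with constant $Cg$. It satisfies*
$$R_\gamma(e,0)=\Psi_\gamma(e),\qquad|R_\gamma-R_{\gamma'}|\le g^2|\gamma^{-1}-\gamma'^{-1}|,\qquad|R_\gamma-\tilde gK|\le Cg^2(1+\gamma^{-1}),$$
*with $C$ independent of $g$ and $\gamma$. The function $K$ is $C^1$ on an open cone $\mathcal C$ containing all $(0,\xi)$ with $\xi\neq0$. For the cross-grid element it is real analytic there.*

*Proof.* Integration and partial minimization preserve convexity. The symmetries $(\xi,b)\mapsto(-\xi,-b)$ and $\hat x\mapsto-\hat x$ give evenness, and Jensen's inequality gives the value at $\xi=0$. For the bounds, substitute $b=\xi/3+b'$ and use that $\Psi_\gamma$ is $\tilde g$-Lipschitz with $|\Psi_\gamma-\Psi_{\gamma'}|\le g^2|\gamma^{-1}-\gamma'^{-1}|$.

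Let $\xi\ne0$. Both matrices $L_k(\xi)$ are then nonzero, which proves the last assertion for the cross-grid element. For the bilinear element, $\hat x\mapsto L(\hat x,\xi)$ is injective. Thus $e+L$ vanishes at no more than one point, and dominated convergence shows that $K$ is $C^1$. ∎

### 3.3. A weak inf-sup condition

Let $M_0$ be the space of cell functions orthogonal to $1$ and $\omega$, and let $P_0$ be the orthogonal projection onto it. By the divergence theorem and (3.2), $d(X_0)\subset M_0$. In particular, neither pair is inf-sup stable.

Write $Q\sim Q'$ for cells sharing an edge. For a cell function $p$, set
$$\varphi_p=\tfrac h2\omega p,\qquad|p|_h^2=\sum_{Q\sim Q'}\big(\varphi_p(Q)-\varphi_p(Q')\big)^2=\frac{h^2}4\sum_{Q\sim Q'}(p_Q+p_{Q'})^2.$$
The next estimate is in the spirit of [10]. Its proof uses the classical interpretation of the cells of each colour as a rotated staggered grid.

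**Lemma 3.3.** *Every cell function $\rho$ satisfies*
$$|\rho-P_0\rho|_h\le Ch^2\sum_{Q\sim Q'}|\rho_Q+\rho_{Q'}|\le C|\rho|_h.\tag{3.5}$$
*Every $p\in M_0$ satisfies*
$$|p|_h\le C\sup_{0\ne z\in X_0}\frac{\int p\,d(z)}{\|U(z)\|}.\tag{3.6}$$

*Proof.* Write $\rho-P_0\rho=k+k'\omega$, and let $T$ be the sum in (3.5). Then $|k+k'\omega|_h\le\sqrt2|k|$, and $2k$ is the sum of the means of $\rho$ over the two colours. If $N$ is even, a domino tiling gives $|k|\le h^2T$.

If $N$ is odd, add a multiple of $\omega$ so that $\rho$ vanishes on a corner cell. This changes neither $k$ nor $T$. Now $|\rho_Q|\le T$ for all $Q$, and $|\sum_Q\rho_Q|\le T$ because the other cells can be tiled by dominoes. The colours have $n$ and $n+1$ cells, where $n=(N^2-1)/2$, so $|k|\le T/n$. The Cauchy–Schwarz inequality completes the proof of (3.5).

Let $n_\pm=(1,\pm1)/\sqrt2$. For a node $x$, let $S_\pm(x)$ be the segment of length $\sqrt2h$ centred at $x$ and orthogonal to $n_\pm$. For $v\in H^1(\mathbb R^2)^2$, define
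$$\Pi v(x)=\sum_\pm\frac{n_\pm}{\sqrt2h}\int_{S_\pm(x)}v\cdot n_\pm.$$
Since $\Pi$ reproduces constants, the trace and Poincaré inequalities give $\|U(\Pi v)\|\le C\|\nabla v\|_{L^2(\mathbb R^2)}$. Four of these segments bound the diamond $\Diamond_Q=\{|x-x_Q|_{\ell^1}<h\}$, and the divergence theorem gives
$$2h^2d(\Pi v)|_Q=\int_{\Diamond_Q}\operatorname{div}v.$$

Let $\Omega_h=(h/2,1-h/2)^2$ and $v\in H^1_0(\Omega_h)^2$. Then $\Pi v\in X_0$ and
$$\int p\,d(\Pi v)=\int_{\Omega_h}\hat p\operatorname{div}v,\qquad\hat p=\tfrac12\sum_Qp_Q1_{\Diamond_Q}.$$
By the continuous inf-sup condition on a square [8], there is a constant $k$ with $\|\hat p-k\|_{L^2(\Omega_h)}\le CS$, where $S$ is the supremum in (3.6). For $Q\sim Q'$ we have $\hat p=(p_Q+p_{Q'})/2$ on $\Diamond_Q\cap\Diamond_{Q'}\cap\Omega_h$, a set of area at least $h^2/4$. These sets are disjoint, so $|p-k|_h\le CS$. Since $p=P_0(p-k)$, (3.5) gives (3.6). ∎

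## 4. A priori estimates

The discrete energies are unbounded as $h\to0$. We therefore subtract an approximate solution containing the corner singularities.

Put $r_Q=r(x_Q)$. For a cell function $F$, write $F=\mathcal O_j$ if $|F|\le Cr_Q^{-j}$ on the cells touching $\partial\Omega$ and $|F|\le Chr_Q^{-j-1}$ on all other cells. Summation gives
$$\begin{aligned}
F=\mathcal O_1&\ \Longrightarrow\ \|F\|\le C,\quad\|F\|_{L^1}\le Ch|\log h|,\\
F=\mathcal O_2&\ \Longrightarrow\ \int|F|\,(r_Q/h)^{1/2}\le C.
\end{aligned}\tag{4.1}$$
The same holds with $r_i$ in place of $r$.

### 4.1. Lifting the boundary data

Define $\psi^h(x)=(1-h)\psi_*\big((x-(\frac h2,\frac h2))/(1-h)\big)$ on $\overline{\Omega}_h$. Extend it by $x_2-1+h/2$ where $x_2>1-h/2$, and by zero elsewhere. Set
$$u_0=(D_2\psi^h,-D_1\psi^h),$$
where the difference quotients at a node are formed from the four surrounding cell centres. Since $D_1D_2=D_2D_1$, we have $d(u_0)=0$. The boundary values of $u_0$ are those of the leaky lid. Moreover,
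$$U(u_0)=(\mathcal Ey_*(x_Q),0)+\mathcal O_1.$$
Indeed, if $r_Q\le5h$, all the values of $\psi^h$ involved are $O(h)$. Near the other boundary cells, $\psi^h$ is $C^{1,1}$ with second derivatives $O(1/r_Q)$. On the remaining cells we use Taylor's formula and $|\nabla^3\psi_*|\le Cr^{-2}$.

Let $t_i$ equal $(a_j-1,0)$ at the lid node with $r_i=jh$, and zero at all nodes off the lid. Then $y^h-u_0-t_1-t_2\in X_0$ and $U(t_i)=\mathcal O_1$. On the $j$-th top cell counted from $A_i$ we have $d(t_i)=(-1)^{i-1}(a_j-a_{j-1})/(2h)$. Therefore
$$\int d(t_1+t_2)=0,\qquad\frac2h\int\omega\,d(t_i)=c_i.\tag{4.2}$$

Define the discrete pressure by
$$\epsilon p^h=\tfrac h2\bar c\,\omega-d(y^h).\tag{4.3}$$
For either parity $\bar c\int\omega=0$, so (4.2) gives $p^h\in M_0$. With $U^h=U(y^h)$, the optimality condition for (3.4) provides a cell function $\Sigma^h=(\sigma^h,\tau^h)\in\partial W_{\gamma_h}(U^h)$ such that
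$$\int\Sigma^h\cdot U(z)=\int p^hd(z),\qquad z\in X_0.\tag{4.4}$$

### 4.2. The corner sources

Let $\ell=1$ if $\lambda<\infty$, and $\ell=\lambda_h^{-1/2}$ if $\lambda=\infty$. In both cases $\lambda_h\ell^2\le C$ and $h/\ell\to0$. Choose a smooth $\chi$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$, and set
$$\Gamma_i=\frac2\pi\chi(r_i/\ell)\log(r_i/\ell),\qquad\xi_*=-\sum_ic_i\nabla\Gamma_i.\tag{4.5}$$
Then $|\nabla^j\Gamma_i|\le Cr_i^{-j}$ for $j=1,2,3$, and the normal derivative of $\Gamma_i$ vanishes on $\partial\Omega\setminus\{A_i\}$. The cell means $\beta_i$ of the function $-\Delta\Gamma_i$ on $\Omega$ satisfy $\int\beta_i=1$ and $\|\beta_i\|\le C/\ell$.

Let $\zeta_i\in X_0$ equal $\nabla\Gamma_i$ at the interior nodes. Let $\Gamma_i^h$ consist of the nodal values of $\Gamma_i$, with the value at $A_i$ replaced by the value at distance $h$. Our approximate solution is
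$$u^h=u_0+\sum_i(t_i-c_iG\zeta_i),\qquad p_*^h=p_*(x_Q)+\frac{4\nu}h\,\omega\sum_ic_i\overline{\Gamma_i^h}.$$
Taylor's formula and Lemma 3.1(a) give
$$U(u^h)=(\mathcal Ey_*,\xi_*)(x_Q)+\mathcal O_1,\qquad D\Gamma_i^h=\nabla\Gamma_i(x_Q)+\mathcal O_1.\tag{4.6}$$
Also $\|\overline{\Gamma_i^h}\|\le C\ell$. Using (2.2), we obtain
$$|p_*^h(Q)+p_*^h(Q')|\le\frac C{r_Q}\quad(Q\sim Q'),\qquad\epsilon\|p_*^h\|^2\le C(\epsilon|\log h|+\lambda_h\ell^2)\le C.\tag{4.7}$$

**Lemma 4.1.** *For $z\in X_0$ and $\rho\in M_0$,*
$$\Big|\int\nabla W^0(U(u^h))\cdot U(z)-p_*^h\,d(z)\Big|\le C\|U(z)\|,\tag{4.8}$$
$$\Big|\int\big(d(u^h)+\epsilon p_*^h\big)\rho\Big|\le C\big(|\rho|_h+\sqrt\epsilon\|\rho\|\big).\tag{4.9}$$

*Proof.* By (3.2), the integral in (4.8) equals
$$\int\big(2\mu e(u^h)-p_*(x_Q)I\big):e(z)+2\nu\int\Big(\xi(u^h)+\sum_ic_iD\Gamma_i^h\Big)\cdot\xi(z).$$
By (4.6) and (4.1), this is $\int T_*(x_Q):\nabla\tilde z+O(\|U(z)\|)$. We have $\|T_*-T_*(x_Q)\|_{L^1(Q)}\le Ch^3r_Q^{-2}$. By an inverse inequality, replacing $T_*(x_Q)$ with $T_*$ therefore costs at most
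$$C\Big(\sum_Qh^4r_Q^{-4}\Big)^{1/2}\|\nabla\tilde z\|\le C\|\nabla\tilde z\|.$$
Finally, $\int T_*:\nabla\tilde z=-\int\operatorname{Div}T_*\cdot\tilde z$, with no corner contribution because $T_*\tilde z$ is bounded. Now (3.3) gives (4.8).

For (4.9), the term containing $p_*^h$ is controlled by (4.7). For the other term, Lemma 3.1(a) gives
$$\int d(u^h)\rho=\sum_i\int(F_i+c_i\beta_i)\varphi_\rho,\qquad F_i=\tfrac2h\omega\,d(t_i)-c_i\big(d(\zeta_i)+\beta_i\big).$$
By (4.2), $\int F_i=0$. We claim that $F_i=\mathcal O_2$ with respect to $r_i$. Within a fixed number of cells from $A_i$, all terms are $O(h^{-2})$. On interior cells the claim follows from Taylor's formula. On the other boundary cells, the normal component of $\zeta_i$ agrees with that of $\nabla\Gamma_i$ at all four vertices, while the tangential component is differenced only tangentially. Hence $d(\zeta_i)=O(r_i^{-2})$ there, which proves the claim.

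Let $Q_i$ be the cell at $A_i$. The Cauchy–Schwarz inequality along a path of cells gives
$$|\varphi_\rho(Q)-\varphi_\rho(Q_i)|\le C\big(r_i(x_Q)/h\big)^{1/2}|\rho|_h.$$
Thus $|\int F_i\varphi_\rho|\le C|\rho|_h$ by (4.1).

It remains to bound $|\int\beta_i\varphi_\rho|\le C\ell^{-1}\|\varphi_\rho\|$. If $\lambda<\infty$, the discrete Poincaré inequality gives $\|\varphi_\rho\|\le C|\rho|_h$, since $\int\varphi_\rho=0$. If $\lambda=\infty$, then $\ell^{-1}\|\varphi_\rho\|=\sqrt\epsilon\|\rho\|$. ∎

**Proposition 4.2.** *We have*
$$\|U(y^h-u^h)\|+|p^h-p_*^h|_h+\sqrt\epsilon\|p^h\|\le C.$$

*Proof.* Let $w=y^h-u^h\in X_0$ and $\rho=p^h-P_0p_*^h\in M_0$. By Lemma 3.2, $\Sigma^h-\nabla W^0(U^h)$ is uniformly bounded. Hence (4.4) and (4.8) give
$$\Big|\int\nabla W^0(U(w))\cdot U(z)-\rho\,d(z)\Big|\le C\|U(z)\|,\qquad z\in X_0.$$
By (3.6), $|\rho|_h\le C(1+\|U(w)\|)$. Equation (4.3) gives
$$\int d(w)\rho+\epsilon\|\rho\|^2=-\int\big(d(u^h)+\epsilon p_*^h\big)\rho.$$
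Taking $z=w$ and using (4.9), we find
$$2\int W^0(U(w))+\epsilon\|\rho\|^2\le C\big(1+\|U(w)\|+\sqrt\epsilon\|\rho\|\big).$$
This bounds $\|U(w)\|$, $|\rho|_h$ and $\sqrt\epsilon\|\rho\|$. Finally, (3.5) and (4.7) give $|p_*^h-P_0p_*^h|_h\le C$ and $\sqrt\epsilon\|P_0p_*^h\|\le C$. ∎

## 5. The limit problem

Let $\lambda<\infty$, so that $\xi_*$ does not depend on $h$. We seek
$$y\in y_*+V,\qquad\xi\in\xi_*+L^2(\Omega)^2,\qquad\varphi\in L^2(\Omega)\ \text{ with }\int\varphi=0,$$
and fields $\sigma,\tau$ such that
$$\begin{cases}
(\sigma,\tau)\in\partial W_\gamma(\mathcal Ey,\xi)\quad\text{a.e.},\\[2pt]
\sigma\text{ is equilibrated in }\Omega,\qquad\tau=-\nabla\varphi,\\[2pt]
\displaystyle\int\xi\cdot\nabla\eta-\lambda\int\varphi\eta=\sum_ic_i\Big(\eta(A_i)-\int\eta\Big)\quad\text{for all }\eta\in C^\infty(\overline\Omega).
\end{cases}\tag{$\mathcal S_\lambda$}$$
Thus the hourglass variable $\xi$ is a Darcy flux with pressure $\varphi$ and point sources at the corners. The cavity problem $(\mathcal B)$ contains no such variable.

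**Lemma 5.1.** *There is at most one pair $(y,\xi)$ solving $(\mathcal S_\lambda)$. If $U=(\mathcal Ey,\xi)$ and $U_S$ correspond to the yield stresses $g$ and $0$, then $\|U-U_S\|\le Cg$, with $C$ independent of $g$.*

*Proof.* Let $\delta$ denote the difference of two solutions, possibly with different yield stresses. Then $\delta y\in V$ and $\delta U,\delta\sigma,\delta\tau\in L^2$, so $\delta\varphi\in H^1(\Omega)$. By density we may test the differences of the equations with $\delta y$ and $\delta\varphi$. This gives
$$\int(\delta\sigma,\delta\tau)\cdot\delta U=-\lambda\|\delta\varphi\|^2\le0.$$
Strong monotonicity of $\partial W_\gamma$ proves the first assertion. The bound $Cg$ on the subgradients of $R_\gamma$ proves the second. ∎

**Theorem 5.2.** *Assume (2.2), and let $N\to\infty$ with fixed parity. For either element,*
$$y^h\to y\ \text{ in }L^2(\Omega),\qquad U(y^h)\to(\mathcal Ey,\xi)\ \text{ in }L^2_{\rm loc}(\Omega).$$
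*If $\lambda<\infty$, then $(y,\xi)$ is the unique solution of $(\mathcal S_\lambda)$. If $\lambda=\infty$, then $(y,\xi)=(y_B,0)$.*

*Proof.* By uniqueness, it suffices to argue along subsequences.

*Step 1: compactness.* By Proposition 4.2 and (3.3), $\tilde y^h-\tilde u^h$ is bounded in $H^1_0$. The fields $\tilde u^h$ are uniformly bounded and converge locally uniformly to $y_*$. Moreover, $\|y^h-\tilde y^h\|\le Ch(1+\|U^h\|)\to0$, and $\|d(y^h)\|\to0$ by (4.3). Hence $y^h\to y\in y_*+V$ in $L^2$, and
$$U^h\rightharpoonup U=(\mathcal Ey,\xi),\qquad\Sigma^h\rightharpoonup\Sigma=(\sigma,\tau)\quad\text{in }L^2_{\rm loc}.$$
If $\lambda<\infty$, then (4.6) also gives $\xi-\xi_*\in L^2$ and $\xi(y^h)\rightharpoonup\xi$ in $L^1(\Omega)$.

Put $\varphi^h=\frac h2\omega p^h$. By Proposition 4.2 and (4.7), these functions have zero mean and are bounded in $BV(\Omega)$, hence in $L^2(\Omega)$. Their discrete $H^1$ seminorms are locally bounded. Thus $\varphi^h\to\varphi$ in $L^1(\Omega)$ and in $L^2_{\rm loc}$. We also have
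$$\|p^h\|\le C/h,\qquad\lambda_h\|\varphi^h\|^2=\epsilon\|p^h\|^2\le C.\tag{5.1}$$
In particular, $\varphi=0$ if $\lambda=\infty$.

Let $\check p^h$ be the mean of $p^h$ over the four cells around an interior node, regarded as constant on the dual cell. The same bounds on $p^h_Q+p^h_{Q'}$ give $\check p^h\rightharpoonup p$ in $L^2_{\rm loc}$. For nodal $\eta$ vanishing on $\partial\Omega$,
$$\int p^h\bar\eta=h^2\sum_x\check p^h(x)\eta(x).\tag{5.2}$$

*Step 2: the linear equations.* Let $z,\zeta\in C_c^\infty(\Omega)^2$. Test (4.4) with the nodal values of $z$ and with $G\zeta$. We have $U(z)\to(\mathcal Ez,0)$ and $U(G\zeta)\to(0,\zeta)$ uniformly, and $d(z)=\overline{\operatorname{div}z}+O(h^2)$. By (5.1), (5.2) and Lemma 3.1(a),
$$\int\sigma:\mathcal Ez=\int p\operatorname{div}z,\qquad\int\tau\cdot\zeta=\int\varphi\operatorname{div}\zeta.\tag{5.3}$$
So $\sigma$ is equilibrated and $\tau=-\nabla\varphi$.

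Suppose $\lambda<\infty$, and apply (3.2) to $z=y^h-u_0-t_1-t_2$ and $\eta\in C^\infty(\overline\Omega)$. By (4.3),
$$\tfrac2h\omega\,d(z)=\bar c-\lambda_h\varphi^h-\sum_i\tfrac2h\omega\,d(t_i).$$
The last sum converges to $\sum_ic_i\delta_{A_i}$ as a measure, by (4.2), and $\xi(u_0+t_1+t_2)\to0$ in $L^1$, by (4.1). This proves the last equation of $(\mathcal S_\lambda)$.

*Step 3: the constitutive law.* We use a localized energy argument, as in compensated compactness [12]. Let $0\le\eta\in C_c^\infty(\Omega)$, and test (4.4) with $\eta y^h$. By (4.3), $p^hd(y^h)=\bar c\varphi^h-\lambda_h(\varphi^h)^2$. Lemma 3.1(c) and (5.1) give
$$\int\bar\eta\,\Sigma^h\cdot U^h=I_1^h+I_2^h+O(h),$$
where
$$\begin{aligned}
I_1^h&=\int p^h\,\overline{y^h\cdot\nabla\eta}-\int\sigma^h:(\bar y^h\otimes D\eta),\\
I_2^h&=\int\bar\eta\,\varphi^h(\bar c-\lambda_h\varphi^h)+\int\varphi^h\,\xi(y^h)\cdot D\eta.
\end{aligned}$$
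By (5.2), and (5.3) with $z=\eta y$, we have $I_1^h\to\int\eta\,\sigma:\mathcal Ey$. If $\lambda<\infty$, the last equation of $(\mathcal S_\lambda)$, tested with the compactly supported $H^1$ function $\eta\varphi$, gives
$$I_2^h\to\int\eta\varphi(\bar c-\lambda\varphi)+\int\varphi\,\xi\cdot\nabla\eta=\int\eta\,\tau\cdot\xi.$$
If $\lambda=\infty$, then $\limsup I_2^h\le0=\int\eta\,\tau\cdot\xi$. In both cases,
$$\limsup\int\eta\,\Sigma^h\cdot U^h\le\int\eta\,\Sigma\cdot U.\tag{5.4}$$

Convexity of $R_{\gamma_h}$ gives
$$W^0(U-U^h)\le W_{\gamma_h}(U)-W_{\gamma_h}(U^h)+\Sigma^h\cdot(U^h-U).$$
Multiply by $\eta$ and integrate. Since $W_{\gamma_h}\to W_\gamma$ uniformly, weak lower semicontinuity and (5.4) show that $U^h\to U$ in $L^2_{\rm loc}$. Passing to the limit in the subgradient inequality yields $\Sigma\in\partial W_\gamma(U)$. This completes the proof for $\lambda<\infty$.

If $\lambda=\infty$, then $\tau=0$, so $\xi$ minimizes the even, strictly convex function $W_\gamma(\mathcal Ey,\cdot)$. Hence $\xi=0$ and $\sigma\in2\mu\mathcal Ey+\partial\Psi_\gamma(\mathcal Ey)$. Thus $y=y_B$. ∎

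**Remark 5.1.** Lemma 3.3 implies $d(X_0)=M_0$. By (4.2), the unpenalized problem, with the constraint $d(y^h)=0$, is solvable exactly when $\bar c=0$, in agreement with [13]. For fixed $h$, its solution is then the limit of the penalized solutions as $\varsigma\to0$. Choosing $\varsigma_h$ small enough shows that Theorem 5.2 applies to it with $\lambda=0$.

## 6. Comparison with the Bingham flow

Let $\lambda<\infty$ and $c\ne0$. A different limit system could still produce the same velocity. We exclude this by a blow-up at a corner.

Suppose that $U-(\mathcal Ey_*,\xi_*)\in L^2(\Omega)$. The $L^2$ norm is invariant under the rescaling $U\mapsto tU(A_1+t\,\cdot)$. Hence, by (2.1) and (4.5),
$$tU(A_1+tx)\to U_0(x):=\frac1{|x|}\Big(\kappa(\vartheta)J,\,-\frac{2c}\pi\mathbf e_r\Big)\qquad(t\to0)\tag{6.1}$$
in $L^2_{\rm loc}$ of the quadrant. On the ray $\vartheta=\vartheta_0$, the first component of $U_0$ vanishes and the second does not. We fix a thin open sector $O$ around this ray such that $U_0$ maps $\overline O\setminus\{0\}$ into the cone $\mathcal C$ of Lemma 3.2.

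**Lemma 6.1.** *Let $U=(e,\xi)$ be as above. Let $F_1,F_2$ be convex functions such that $F_1-|\cdot|$ and $F_2-K$ are bounded. Suppose that measurable fields satisfy*
$$q\in\partial F_1(e),\qquad(q',\tau')\in\partial F_2(e,\xi)\quad\text{a.e. in }\Omega\cap B_\delta(A_i)$$
*for some $\delta>0$. Then $q-q'$ is not equilibrated in this set.*

*Proof.* We treat $A_1$; the argument at $A_2$ is its mirror image. The functions $F_1,F_2$ are Lipschitz, so $q,q'$ are bounded. As $t\to0$, the functions $tF_1(\cdot/t)$ and $tF_2(\cdot/t)$ converge uniformly to $|\cdot|$ and $K$. Take a sequence along which (6.1) holds almost everywhere. At almost every $x\in O$ the limit functions are differentiable at the limit arguments, so the subgradients converge:
$$(q-q')(A_1+tx)\to Y(x):=\frac{\operatorname{sign}\kappa(\vartheta)}{\sqrt2}J-\partial_eK(U_0(x)).$$
If $q-q'$ were equilibrated, then $Y$ would be equilibrated in $O$.

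Use Cartesian coordinates $(s,n)$ along and across the ray. The second term of $Y$ is continuous in $O$, so $Y_{sn}$ jumps by $\sqrt2$ across $n=0$. Choose $f_1\in C_c^\infty(0,\infty)$ and $f_2\in C_c^\infty(\mathbb R)$ with $\int f_1\,ds=f_2'(0)=1$. Let $z_t$ have the stream function $tf_1(s)f_2(n/t)$. For small $t$, its support lies in $O$ and has area $O(t)$. We have
$$2(\mathcal Ez_t)_{sn}=t^{-1}f_1(s)f_2''(n/t)+O(t),$$
and the diagonal components are bounded. Thus $\int_OY:\mathcal Ez_t\to-\sqrt2$, a contradiction. ∎

**Theorem 6.2.** *Under the assumptions of Theorem 5.2, $y^h\to y_B$ in $L^2(\Omega)$ if and only if*
$$g=0,\qquad\text{or}\qquad c=0,\qquad\text{or}\qquad\lambda=\infty.$$
*In every other case, the limit $y$ does not satisfy the equations of $(\mathcal B)$, for any choice of the multiplier, in any set $\Omega\cap B_\delta(A_i)$.*

*Proof.* The case $\lambda=\infty$ is contained in Theorem 5.2. Let $\lambda<\infty$. If $g=0$, then $(\mathcal S_\lambda)$ decouples and $y=y_S$. If $c=0$, then $(y_B,0)$ solves $(\mathcal S_\lambda)$ with $\varphi=0$, because
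$$W_\gamma(e,\xi)\ge W_\gamma(e,0)=\mu|e|^2+\Psi_\gamma(e).$$

Now let $g>0$ and $c\ne0$. Write $(\sigma,\tau)=\nabla W^0(U)+\tilde g(q',\tau')$. Suppose that $y$ also satisfied the equations of $(\mathcal B)$ near $A_i$, with multiplier $\tilde gq$. The viscous terms would cancel, and $q-q'$ would be equilibrated there. This contradicts Lemma 6.1 with $F_1=\Psi_\gamma/\tilde g$ and $F_2=R_\gamma/\tilde g$. ∎

The second assertion is local. The failure therefore does not depend on how the discontinuous boundary condition is interpreted.

We now denote the limits along odd and even $N$ by $y^{\rm o}$ and $y^{\rm e}$. Lemma 5.1 with $c=0$ shows that the whole effect of the yield stress satisfies $\|y_B-y_S\|\le Cg$.

**Theorem 6.3.** *Fix $\mu$, $\gamma$, $c\ne0$ and $\lambda<\infty$. There are $g_0,C_0>0$ such that, for $0<g<g_0$,*
$$\|y^{\rm o}-y_B\|\ge C_0g,\qquad\|y^{\rm e}-y_B\|\ge C_0g.$$
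*For the cross-grid element we also have $\|y^{\rm e}-y^{\rm o}\|\ge C_0g$, so that the full sequence of discrete velocities does not converge.*

*Proof.* Write each of the three stresses as $2\mu\mathcal Ey+\tilde gq$. The fields $q$ are bounded uniformly in $g$. Suppose that two of the velocities differ by $o(g)$ in $L^2$ along a sequence $g\to0$. For solenoidal test fields $z$ we have $2\int\mathcal Ev:\mathcal Ez=-\int v\cdot\Delta z$. Hence the difference of the corresponding weak-$*$ limits of $q$, taken along a subsequence, is equilibrated.

Let $\xi_S^{\rm o},\xi_S^{\rm e}$ be the fluxes for $g=0$. By Lemmas 3.2 and 5.1, the limit associated with $y_B$ belongs to $\partial|\cdot|(\mathcal Ey_S)$. The other two limits are first components of elements of $\partial K(\mathcal Ey_S,\xi_S^{\rm o})$ and $\partial K(\mathcal Ey_S,\xi_S^{\rm e})$. Lemma 6.1, with $F_1=|\cdot|$ and $F_2=K$, proves the first two inequalities.

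For the third, it suffices to show that
$$Y=\partial_eK(\mathcal Ey_S,\xi_S^{\rm e})-\partial_eK(\mathcal Ey_S,\xi_S^{\rm o})$$
is not equilibrated in $A_1+O$ near $A_1$. The components of $\mathcal Ey_S$ are biharmonic, and both fluxes satisfy $\Delta\xi=2\nu\lambda\xi$. Interior estimates therefore make (6.1) locally uniform for these fields. In particular, their values in this region lie in $\mathcal C$, and $Y$ is well defined.

Let $\delta\xi=\xi_S^{\rm e}-\xi_S^{\rm o}=-\nabla\delta\varphi/(2\nu)$. Then
$$\int\delta\xi\cdot\nabla\eta-\lambda\int\delta\varphi\,\eta=2c\Big(\eta(A_2)-\int\eta\Big).$$
There is no source at $A_1$. By even reflection in the two sides, $\delta\varphi$ is smooth near $A_1$, and
$$\delta\xi(A_1+x)=(\alpha_1x_1,\alpha_2x_2)+O(|x|^3),\qquad\alpha_1+\alpha_2=u(A_1),$$
where $u=2c-\lambda\delta\varphi$. If $\lambda=0$, then $u=2c$. If $\lambda>0$, then
$$\int\nabla u\cdot\nabla\eta+2\nu\lambda\int u\eta=4c\nu\lambda\,\eta(A_2).$$
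Thus $u/c$ is a positive multiple of the Neumann Green function of $-\Delta+2\nu\lambda$, which is positive on $\overline\Omega$ by the method of images. In both cases $\alpha_1+\alpha_2\neq0$.

Since $\partial_eK$ is homogeneous of degree zero, $t^{-2}Y(A_1+tx)$ converges locally uniformly in $O$ to
$$Y_0(x)=\partial_\xi\partial_eK(U_0(x))\,[(\alpha_1x_1,\alpha_2x_2)].\tag{6.2}$$
By Lemma A.1, this field is not equilibrated. Hence neither is $Y$. ∎

**Remark 6.1.** The cavity computations in [3] use triangles of inradius $0.0021$, which corresponds to $h\approx10^{-2}$. With a penalty equal to the square root of machine precision, as indicated in [3, Sec. 7], this gives $\lambda_h\approx6$. Refinement with this ratio fixed falls under the negative case of Theorem 6.2. Our results are asymptotic and do not quantify the error on that particular mesh.

## 7. Conclusions

On uniform meshes of the cavity, the checkerboard mode can change the limit velocity of a yield stress fluid, although it leaves the Newtonian limit unchanged. The classical solvability condition only requires the two corner sources to cancel. When $g>0$ and $\lambda<\infty$, convergence to the Bingham flow requires each source to vanish.

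Theorem 6.2 gives two remedies, neither of which changes the nonlinear solver. One may choose lid values with $c=0$, such as the two-cell ramp. Alternatively, one may keep the watertight lid and take $h^4\ll\varsigma\le Ch^2/|\log h|$, for instance $\varsigma=h^3$. We have not obtained convergence rates, and the dependence on parity is proved only for the cross-grid element at small yield stress.

## Appendix

**Lemma A.1.** *For the cross-grid element, $c\neq0$ and real $\alpha_1,\alpha_2$, the field (6.2) is equilibrated in $O$ only if $\alpha_1=\alpha_2=0$.*

*Proof.* For a symmetric matrix $M$, put
$$\begin{aligned}
\mathsf T(M)&=M_{r\vartheta}=\tfrac12(M_{22}-M_{11})\sin2\vartheta+M_{12}\cos2\vartheta,\\
\mathsf N(M)&=M_{rr}-M_{\vartheta\vartheta}=(M_{11}-M_{22})\cos2\vartheta+2M_{12}\sin2\vartheta.
\end{aligned}$$
Write $Y_0=|x|^2B(\vartheta)$. In polar coordinates, the condition $\operatorname{curl}\operatorname{Div}Y_0=0$ becomes
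$$\mathsf T(B)''+3\,\mathsf N(B)'-8\,\mathsf T(B)=0.\tag{A.1}$$

Let $\Lambda_0,\dots,\Lambda_3$ denote the linear maps $L_2,-L_1,-L_2,L_1$, in this order, where
$$L_1(\xi)=\frac13\begin{pmatrix}-\xi_1&\xi_2\\ \xi_2&3\xi_1\end{pmatrix},\qquad L_2(\xi)=\frac13\begin{pmatrix}3\xi_2&\xi_1\\ \xi_1&-\xi_2\end{pmatrix}.$$
Put $a=-2c/\pi$ and
$$M_j=\kappa J+\Lambda_j(a\cos\vartheta,a\sin\vartheta),\qquad\dot M_j=\Lambda_j(\alpha_1\cos\vartheta,\alpha_2\sin\vartheta),\qquad\Delta_j=M_j:M_j.$$
Then
$$B=\frac14\sum_{j=0}^3\Delta_j^{-1/2}\Big(\dot M_j-\frac{M_j:\dot M_j}{\Delta_j}M_j\Big).\tag{A.2}$$

The entries of $M_j$ and $\dot M_j$ are Laurent polynomials in $Z=\exp(\mathrm i\vartheta)$. Extend the product "$:$" bilinearly. Continue (A.1) and (A.2) analytically to a neighbourhood of $Z=\infty$, along a path avoiding $0$ and the zeros of the $\Delta_j$. There $\cos\vartheta\sim Z/2$, $\sin\vartheta\sim-\mathrm iZ/2$ and $\kappa\sim\kappa_\infty Z$, with $\kappa_\infty=(\pi-2\mathrm i)/(\pi^2-4)\neq0$. Substitution gives
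$$\mathsf T(M_j)=\frac a4\mathrm i^jZ^3+O(Z),\qquad\mathsf T(\dot M_j)=\theta_j\frac a4\mathrm i^jZ^3+O(Z),$$
where
$$\theta_0=\theta_2=\frac{\alpha_1+2\alpha_2}{3a},\qquad\theta_1=\theta_3=\frac{2\alpha_1+\alpha_2}{3a}.$$
For both matrices, $\mathsf N=-2\mathrm i\,\mathsf T+O(Z)$. Since $J:M=2\mathsf T(M)$ and $J:J=2$, we also have
$$\Delta_j=a\kappa_\infty\mathrm i^jZ^4+O(Z^2),\qquad\frac{M_j:\dot M_j}{\Delta_j}\to\frac{\theta_j}2.$$

Each branch of $\Delta_j^{1/2}$ is therefore meromorphic at infinity. By (A.2),
$$\mathsf T(B)=b_0Z+O(1),\qquad\mathsf N(B)=-2\mathrm i\,b_0Z+O(1),\qquad b_0=C_1\sum_j\theta_jw_j.$$
Here $C_1\neq0$ and $w_j^2=\mathrm i^j$, with signs of the $w_j$ that depend on the branches.

Since $\partial_\vartheta=\mathrm iZ\partial_Z$, the coefficient of $Z$ in (A.1) is $(-1+6-8)b_0$. Hence $b_0=0$, that is,
$$\theta_0(w_0+w_2)=-\theta_1(w_1+w_3).$$
For every choice of signs, $(w_0+w_2)^2=\pm2\mathrm i$ and $(w_1+w_3)^2=\pm2$. As $\theta_0$ and $\theta_1$ are real, squaring shows that both vanish. Thus $\alpha_1=\alpha_2=0$. ∎
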